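# On a Chain Rule for the Intrinsic Dimensions of Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernel $K$ on a compact domain has two intrinsic dimensions: the upper Minkowski dimension $d_\varrho$ of its canonical metric, and the effective dimension $d_K$ defined by its Kolmogorov $n$-widths. We determine what happens to them when a layer of smoothness $\nu$, such as a Matérn function or a wide ReLU network, is placed on top of $K$. If $d_\varrho<\infty$, the composite kernel $K^\sigma$ satisfies
$$\max\Big\{d_K,\frac{d_\varrho}{\nu}\Big\}\le d_{K^\sigma}\le\frac{d_\varrho}{1+q+\dots+q^{k-1}+(\nu-k)q^k},\qquad q=1-\frac{d_K}{d_\varrho},\quad k=\lfloor\nu\rfloor .$$
For every layer and every pair of dimensions, each value in this interval occurs. The upper bound comes from a sharp estimate for $n$-widths under finitely smooth maps between Banach spaces.

For $\nu\le2$, which covers ReLU networks of any depth, we compute $d_{K^\sigma}$ exactly from a spectrum that interpolates between $d_K$ and $d_\varrho$. As a special case, the two dimensions of the Laplace kernel, and of the ReLU neural tangent kernel, coincide on every compact domain, contrary to a recent conjecture about fractals.

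## 1 Introduction

The generalization error of a kernel method depends on how the kernel interacts with the support of the data. Takhanov (2026) describes this interaction by two numbers. The metric dimension $d_\varrho$ counts the balls needed to cover the image of the data in feature space. The effective dimension $d_K\le d_\varrho$ counts the linear directions needed to approximate that image, and it controls the excess risk of constrained Kernel Ridge Regression (KRR).

Many kernels are built from other kernels. A wide network applied to a representation with kernel $K$ produces a kernel $\phi(K)$, and a Matérn function applied to feature distances produces $k_{\rm M}(\varrho)$. We ask whether the two dimensions of $K$ determine those of the composite kernel and, if they do not, which values are possible.

Euclidean examples suggest that a layer of smoothness $\nu$ gives effective dimension $\max\{d_K,d_\varrho/\nu\}$. This turns out to be only a lower bound. In the worst case, each further derivative of the layer is worth just $q=1-d_K/d_\varrho$ times the previous one. The relative gap between the two dimensions therefore measures how much of the next layer's smoothness is guaranteed to be useful.

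The material is *organized* around Theorem 1, the chain rule, stated in Section 2. Section 3 proves its upper bound through a general result on smooth maps. Section 4 proves its lower bound in a stronger form, which is an equality for $\nu\le2$. Section 5 constructs extremal kernels, and Section 6 derives learning rates. The more technical proofs are collected in the Appendix.

**Related work.** Compositional kernels were developed by Cho and Saul (2009) and Daniely et al. (2016). Their spectra are understood when the inner kernel is linear and the domain is a sphere (Bietti and Bach, 2021; Chen and Xu, 2021) or a full-dimensional Euclidean domain (Li et al., 2024). Spectral theory on regular fractals in $\mathbb R^d$ is treated by Triebel (1997). In all these settings the inner feature space is finite-dimensional, so $q=1$. Bounding kernel matrices from below on separated points goes back to Narcowich and Ward (1991) and Schaback (1995).

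The number $d_K$ is the thickness exponent, in the sense of Hunt and Kaloshin (1999), of the feature image. Widths under nonlinear maps were studied by Cohen and DeVore (2016). The closest result to our Theorem 2 is due to Li and Zhang (2026): holomorphic maps send widths $\mathcal O(n^{-s})$ to widths $\mathcal O(n^{-t})$ for every $t<s$. Our Lemma 1 uses dyadic blocks in the way they do. We treat finite smoothness, where the covering numbers enter the exponent.

The spectrum of Section 4 couples two scales as in Fraser and Yu (2018), and it measures local linear dimension as in multiscale SVD (Little et al., 2017). Its analysis uses the ball-growing decomposition of Awerbuch and Peleg (1990) and Linial and Saks (1993). It also compares Gram determinants with widths, as do DeVore et al. (2013) and Takhanov (2026).

**Notations.** We write $f\ll g$ for $f=\mathcal O(g)$, and $f\asymp g$ when this holds in both directions. The constants $c,C>0$ may change from line to line. For a bounded subset $A$ of a normed space,
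$$w(A,n)=\inf_{\dim L\le n}\ \sup_{a\in A}\operatorname{dist}(a,L),$$
where $L$ ranges over linear subspaces. The Gram matrix of $K$ on a finite set $Y$ is $K[Y]$, and $\succeq$ is the positive semidefinite order.

## 2 Layers and the chain rule

Let $K$ be a continuous positive semidefinite kernel on a compact set $\Omega\subseteq\mathbb R^d$, with reproducing kernel Hilbert space $\mathcal H_K$. We identify $x$ with $K(x,\cdot)$. This turns $\Omega$ into a compact set $X\subseteq\mathcal H_K$ with metric $\varrho(x,y)=\|x-y\|$. Let $\mathcal N(\delta)$ be the least size of a $\delta$-net in $X$, and let $w_K(n)=w(X,n)$. Any other Hilbert feature map of $K$ gives the same widths. The two dimensions are
$$d_\varrho=\inf\{p>0:\mathcal N(\delta)\ll\delta^{-p}\},\qquad d_K=\inf\{p>0:w_K(n)\ll n^{-1/p}\}.$$
On a finite union of domains, each equals its maximum over the parts.

The sum of squared distances from a finite set $Y\subseteq X$ to an $n$-dimensional subspace is at least the tail sum of the eigenvalues of $K[Y]$. Hence
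$$\sum_{i>n}\lambda_i(K[Y])\le|Y|\,w_K(n)^2.\tag{1}$$

**Definition 1.** Let $\sigma$ be a probability measure on $[0,\infty)$. A *layer* sends $K$ to
$$K^\sigma=\int E_t\,d\sigma(t),$$
where one of the following holds:

- *radial layer:* $E_t=e^{-t\varrho^2}$;
- *dot-product layer:* $E_t=K^t$, the measure $\sigma$ is supported on the integers, and $K(x,x)\equiv1$.

The layer has *order* $\nu\in(0,\infty)$ if $\sigma([t,\infty))=t^{-\nu+o(1)}$ as $t\to\infty$. The canonical metric of $K^\sigma$ is denoted by $\varrho^\sigma$.

By Schoenberg (1938, 1942), these mixtures are exactly the continuous normalized isotropic kernels on infinite-dimensional Hilbert space and on its unit sphere. Table 1 lists standard examples (see Appendix D).

| Layer | Type | Order |
|---|---|---|
| $e^{-\gamma\varrho^a}$, $0<a<2$ | radial | $a/2$ |
| Matérn with parameter $\nu$ | radial | $\nu$ |
| ReLU neural tangent kernel (NTK), any depth | dot-product | $1/2$ |
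| ReLU Gaussian process kernel (NNGP), any depth | dot-product | $3/2$ |

*Table 1: Orders of common layers, normalized to have unit diagonal.*

For $q\in[0,1]$ and $k=\lfloor\nu\rfloor$, with the convention $0^0=1$, put
$$[\nu]_q=\int_0^\nu q^{\lfloor t\rfloor}dt=\sum_{i=0}^{k-1}q^i+(\nu-k)q^k .$$
This is continuous in $(\nu,q)$ and lies between $\min(\nu,1)$ and $\nu$. For $q>0$ we also have $(1-q)[\nu]_q<1$.

**Theorem 1.** *Fix a layer of order $\nu$. Suppose that $d_\varrho<\infty$, and let $q=1-d_K/d_\varrho$, with $q=1$ if $d_\varrho=0$. Then $d_{\varrho^\sigma}=d_\varrho/\min(\nu,1)$ and*
$$\max\Big\{d_K,\frac{d_\varrho}\nu\Big\}\le d_{K^\sigma}\le\frac{d_\varrho}{[\nu]_q}.\tag{2}$$
*Moreover, prescribe any values $0<d_\varrho<\infty$ and $0\le d_K\le d_\varrho$. Then every number in the interval (2) equals $d_{K^\sigma}$ for some kernel $K$ on the Cantor set with these two dimensions.*

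**Remark 1.** The two ends of (2) coincide if and only if $\nu\le1$, $d_K=0$ or $d_K=d_\varrho$. These are therefore exactly the cases in which the two dimensions of $K$ determine those of $K^\sigma$. If $d_K=d_\varrho$, smoothness beyond the first derivative gains nothing. For a ReLU NNGP layer, the upper end is $2d_\varrho^2/(3d_\varrho-d_K)$.

The linear kernel has $d_K=0$, and its $d_\varrho$ is the Euclidean upper Minkowski dimension $d_H$ of $\Omega$. Taking it as the inner kernel gives the following.

**Corollary 1.** *Let $\Omega\subseteq\mathbb R^d$ be any compact set, contained in $\mathbb S^{d-1}$ in the dot-product case. A kernel of order $\nu$ from Table 1 has effective dimension $d_H/\nu$ and metric dimension $d_H/\min(\nu,1)$ on $\Omega$. For the Laplace kernel and the ReLU NTK, both dimensions equal $2d_H$.*

Takhanov (2026) conjectured from experiments that the Laplace kernel has $d_K<d_\varrho$ on typical fractals, and asked how the equality breaks down for the ReLU NTK. By Corollary 1, it does not break down for either kernel. On the Menger sponge, for example, $d_K=2\log20/\log3\approx5.45$. The value $4.25$, fitted there from the first 300 widths, is thus pre-asymptotic. This Euclidean case is also within reach of the classical matrix estimates cited above. The main content of Theorem 1 is the range $0<q<1$.

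## 3 $n$-widths and smooth maps

Let $\mathcal E,\mathcal F$ be Banach spaces, and let $U\subseteq\mathcal E$ be open and convex. Write $\nu=k+\alpha$ with $k$ an integer and $0<\alpha\le1$. A map $\Phi:U\to\mathcal F$ is of class $C^\nu$ if its Fréchet derivatives $\Phi^{(0)},\dots,\Phi^{(k)}$ are bounded and $\Phi^{(k)}$ is $\alpha$-Hölder.

**Theorem 2.** *Let $0<\tau<D$ and $q=1-\tau/D$. Let $X\subseteq U$ be compact, with $\mathcal N(\delta)\ll\delta^{-D}$ and $w(X,n)\ll n^{-1/\tau}$. Then every $\Phi$ of class $C^\nu$ satisfies*
$$w(\Phi(X),n)\ll n^{-[\nu]_q/D}.$$

**Remark 2.** For every non-integer $\nu$ this order is attained, even in Hilbert spaces, by Lemma 2 and Theorem 4 below. As $\nu\to\infty$, the exponent tends to $1/\tau$. So, for sets of finite Minkowski dimension, the conclusion of Li and Zhang (2026) extends from holomorphic maps to $C^\infty$ maps.

The following lemma, proved in Appendix A, approximates a single term of a Taylor expansion.

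**Lemma 1.** *Let $0<a<b$ and $0<\delta\le1$. Let $A$ be a set of bounded $j$-linear maps $\mathcal E^j\to\mathcal F$, with the operator norm, and let $B\subseteq\mathcal E$. Suppose that, for all integers $m\ge0$,*
$$w(A,m)\le C_0(m+1)^{-a},\qquad w(B,m)\le C_0\min\{\delta,(m+1)^{-b}\}.$$
*Then, for every real $M>0$, there is a subspace of dimension at most $CM\delta^{-j/b}$ that approximates all vectors $u(h,\dots,h)$, $u\in A$, $h\in B$, to within $C\delta^jM^{-a}$. The constant $C$ depends only on $C_0,a,b,j$.*

*Proof of Theorem 2.* We use induction on $k$, for all target spaces at once. It suffices to find, for each $\delta\in(0,1]$, a subspace of dimension $\mathcal O(\delta^{-D})$ that approximates $\Phi(X)$ to within $\mathcal O(\delta^{[\nu]_q})$.

Take a minimal $\delta$-net. For $x\in X$, let $z$ be a nearest net point and let $h=x-z$. Then
$$\Phi(x)=\Phi(z)+\sum_{j=1}^k\frac1{j!}\Phi^{(j)}(z)(h,\dots,h)+\mathcal O(\delta^\nu).$$
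The remainder is small enough because $\nu\ge[\nu]_q$. The vectors $\Phi(z)$ span a space of dimension $\mathcal O(\delta^{-D})$. This settles the case $k=0$.

Now fix $1\le j\le k$. The map $\Phi^{(j)}$ is of class $C^{\nu-j}$. By the induction hypothesis, the set $A=\Phi^{(j)}(X)$ has $w(A,m)\ll m^{-a}$, where
$$a=\frac{[\nu-j]_q}D<\frac1{(1-q)D}=\frac1\tau .$$
The set $B$ of increments $h$ lies in $X-X$, so $w(B,m)\le\min\{\delta,2w(X,m)\}$. Apply Lemma 1 with $b=1/\tau$ and $M=\delta^{j\tau-D}$. It approximates the $j$th term in dimension $\mathcal O(\delta^{-D})$ with error $\mathcal O(\delta^{e_j})$, where
$$e_j=j+\big(1-j(1-q)\big)[\nu-j]_q .$$
The identities $[\nu]_q=[j]_q+q^j[\nu-j]_q$ and $q^j=1-(1-q)[j]_q$ give
$$e_j-[\nu]_q=\big(j-[j]_q\big)\big(1-(1-q)[\nu-j]_q\big)\ge0 .$$
The sum of the $k+1$ subspaces has the required properties. ∎

To apply Theorem 2 to kernels we need a smooth feature map. It is constructed in Appendix A.

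**Lemma 2.** *Let $p>0$ be a non-integer, and suppose that $\sigma([t,\infty))\ll t^{-p}$. Then there is a map $\Phi$ of class $C^p$ from $\mathcal H_K$ to a Hilbert space such that $K^\sigma(x,y)=\langle\Phi(x),\Phi(y)\rangle$ on $X$.*

*Proof of the upper bound in Theorem 1.* Choose $D>d_\varrho$, $\tau\in(d_K,D)$ and a non-integer $p\in(0,\nu)$. Lemma 2 and Theorem 2 give $d_{K^\sigma}\le D/[p]_{1-\tau/D}$. Let $D\to d_\varrho$, $\tau\to d_K$ and $p\to\nu$. If $d_\varrho=0$, the bound tends to zero because its denominator is at least $\min(p,1)$. ∎

The formula for $d_{\varrho^\sigma}$ is elementary and is checked in Appendix D.

## 4 A spectrum between the two dimensions

The pair $(d_K,d_\varrho)$ does not record how many directions are needed to approximate a small piece of $X$. The next definition does.

**Definition 2.** Consider finite covers $X=\bigcup_iP_i$, together with subspaces $L_i\subseteq\mathcal H_K$, such that $\operatorname{diam}P_i\le r$ and each point of $P_i$ lies within $\delta$ of $L_i$. Let $\mathcal M(r,\delta)$ be the minimum of $\sum_i(1+\dim L_i)$ over all of them. For $\theta\in[0,1]$, set
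$$\Delta(\theta)=\limsup_{\delta\to0}\frac{\log\mathcal M(\delta^\theta,\delta)}{\log(1/\delta)} .$$

The function $\Delta$ is nondecreasing. Adding up the subspaces $L_i$ shows that $\Delta(\theta)\ge d_K$. Using one common subspace on $\mathcal N(r/2)$ balls shows that $\Delta(\theta)\le d_K+\theta d_\varrho$. Finally, $\mathcal N(\delta)\le\mathcal M(\delta,\delta)\le2\mathcal N(\delta/2)$. Thus
$$\Delta(0)=d_K,\qquad\Delta(1)=d_\varrho,\qquad\Delta(\theta)\le\min\{d_\varrho,\ d_K+\theta d_\varrho\}.\tag{3}$$

**Theorem 3.** *If $d_\varrho<\infty$, then every layer of order $\nu$ satisfies*
$$d_{K^\sigma}\ge\Gamma(\nu):=\sup_{0\le\theta\le1}\frac{\Delta(\theta)}{1+(\nu-1)\theta}.$$
*Equality holds whenever $\nu\le2$.*

The values $\theta=0$ and $\theta=1$ give the lower bound in Theorem 1. Theorem 3 also extends the "deep equals shallow" principle of Bietti and Bach (2021), at the level of exponents, from the sphere to general representations.

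**Corollary 2.** *Let $K(x,x)\equiv1$ and $d_\varrho<\infty$. For any number $L\ge1$ of ReLU layers on top of $K$, the NNGP kernel has effective dimension $\sup_\theta\Delta(\theta)/(1+\theta/2)$, and the NTK has effective dimension $2d_\varrho$.*

Theorem 3 is proved in Appendix B. The idea is that, at scale $r$, the layer sends well-separated pieces of $X$ to almost orthogonal subspaces and multiplies their linear structure by about $r^{\nu-1}$. Directions that different pieces shared are then counted separately. Since $X$ need not be doubling, we obtain separated pieces from the following form of the ball-growing decomposition.

**Lemma 3.** *Let $s>0$ and $\Lambda(s)=2+6\log_2\mathcal N(s)$. The set $X$ can be partitioned into at most $\mathcal N(s)$ clusters of diameter at most $s\Lambda(s)$, colored with at most $\Lambda(s)$ colors, so that points in different clusters of the same color are more than $s$ apart.*

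## 5 Extremal kernels

We work on two domains at once.

- On the middle-third Cantor set, let $\beta_i(x,y)=1$ if the $i$th ternary digits (0 or 2) of $x$ and $y$ agree, and $\beta_i(x,y)=0$ otherwise. Here $D>0$ is arbitrary.
- On the circle $\mathbb R/\mathbb Z$, let $\beta_i(x,y)=\cos^2(2^{i-1}\pi(x-y))$. Here we assume $D>1$.

Each $\beta_i$ is positive semidefinite with unit diagonal. For $q\in[0,1]$, define
$$K_{q,D}=\sum_{j\ge1}c_jW_j,\qquad W_j=\prod_{i\in I_j}\beta_i,\qquad I_j=\{i\ge1:qj\le i\le j\},$$
where the weights $c_j=(4^{1/D}-1)4^{-j/D}$ sum to one. On the Cantor set, the $j$th term compares the digits in the window $I_j$. The basic properties of this kernel are verified in Appendix C.

**Lemma 4.** *For every finite interval $I$ of positive integers, there are $2^{|I|}$ points on which $\prod_{i\in I}\beta_i$ has the identity Gram matrix. The kernel $K=K_{q,D}$ has $\mathcal N(\delta)\asymp\delta^{-D}$ and $d_K=(1-q)D$. If $q<1$, then $w_K(n)\asymp n^{-1/d_K}$.*

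This one kernel is extremal for all layers simultaneously.

**Theorem 4.** *Let $K=K_{q,D}$. Every layer of order $\nu$ gives $d_{K^\sigma}=D/[\nu]_q$. If, in addition, $0<q<1$, $\nu$ is not an integer and $\sigma([t,\infty))\asymp t^{-\nu}$, then*
$$w_{K^\sigma}(n)\asymp n^{-[\nu]_q/D}.$$

*Proof.* The upper bounds follow from Lemma 4 and Section 3. For $q\in\{0,1\}$ the two ends of (2) coincide, so we assume $0<q<1$.

Let $J_1,J_2,\dots$ be independent with $\mathbb P[J_a=j]=c_j$. For an integer $t$,
$$K^t=\mathbb E\,[W_{J_1}\cdots W_{J_t}].$$
Let $Y_n$ be the set of $2^n$ points that Lemma 4 provides for $I=\{1,\dots,n\}$. The Gram matrix of the random product on $Y_n$ is always positive semidefinite. It is the identity whenever the windows $I_{J_1},\dots,I_{J_t}$ cover $\{1,\dots,n\}$. We bound the probability of such a cover from below.

Put $k=\lfloor\nu\rfloor$ and $j_a=\lfloor q^an\rfloor$ for $0\le a\le k$, with $n$ large. The window $I_{j_a}$ contains all integers in $(j_{a+1},j_a]$, and $j\in I_j$ for every $j$. So it is enough to draw each of $j_0,\dots,j_{k-1}$ and each of $1,\dots,j_k$.

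Fix $A\ge1$ with $\sum_{l\ge0}\exp(-A4^{l/D})\le1/2$. Split the first $T=(k+1)\lceil A/c_{j_k}\rceil$ draws into $k+1$ equal blocks, numbered $0,\dots,k$. For $a<k$, block $a$ contains $j_a$ with probability at least
$$1-\exp(-c_{j_a}/c_{j_k})\ge\tfrac12\,4^{-(j_a-j_k)/D}.$$
By the union bound and the choice of $A$, block $k$ contains all of $1,\dots,j_k$ with probability at least $1/2$. The blocks are independent, so for $t\ge T$,
$$K^t[Y_n]\succeq c\prod_{a<k}4^{-(q^a-q^k)n/D}\cdot\mathrm{Id}.$$
For radial layers, $e^{-t\varrho^2}=\mathbb E K^N$, where $N$ is Poisson with mean $2t$. Chebyshev's inequality gives $\mathbb P[N\ge t]\ge1/2$ for $t\ge4$. Hence the same bound holds for $E_t[Y_n]$ with $c/2$ in place of $c$.

Now integrate over $t\ge T$. Since $T\asymp4^{q^kn/D}$ and $\nu q^k+\sum_{a<k}(q^a-q^k)=[\nu]_q$, we obtain
$$K^\sigma[Y_n]\succeq c\,4^{-n([\nu]_q/D+o(1))}\,\mathrm{Id}.\tag{4}$$
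The $o(1)$ term is absent if $\sigma([t,\infty))\asymp t^{-\nu}$. By (1), $w_{K^\sigma}(2^{n-1})^2$ is at least half the smallest eigenvalue of this matrix. Both lower bounds follow, because widths are monotone. ∎

*Proof of the second part of Theorem 1.* Denote the prescribed dimensions by $\tau\le D$. If $\nu\le1$ or $\tau=0$, the interval is a single point and $K_{1-\tau/D,D}$ attains it.

Otherwise, let $\tau'\in[0,\tau]$. Put a copy of $K_{1-\tau'/D,D}$ on the left half of the Cantor set and a copy of $K_{0,\tau}$ on the right half. Set $K=0$ between the halves. Then $d_K=\tau$ and $d_\varrho=D$, and Theorem 4 gives
$$d_{K^\sigma}=\max\{\tau,\ D/[\nu]_{1-\tau'/D}\}.$$
As $\tau'$ goes from $0$ to $\tau$, this moves continuously from the lower end of (2) to the upper end. ∎

**Example 1.** On the circle, $K_{1/2,2}$ is translation-invariant, with $\varrho(x,y)\asymp|x-y|^{1/2}$, $d_\varrho=2$ and $d_K=1$. One ReLU NNGP layer raises the effective dimension to $8/5$, whereas $\max\{d_K,d_\varrho/\nu\}=4/3$. Further ReLU layers leave it at $8/5$. So the upper end of (2) does not require an irregular domain.

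**Remark 3.** The restriction $\nu\le2$ in Theorem 3 cannot be relaxed. For $K_{q,D}$ with $0<q<1$ and $\nu>2$, the bounds (3) give
$$\Gamma(\nu)\le\max\Big\{(1-q)D,\ \frac D{1+(\nu-1)q}\Big\}<\frac D{[\nu]_q}=d_{K^\sigma}.$$

## 6 An application to ERM

Consider the square loss with labels in $[-1,1]$, and a kernel with unit diagonal. Takhanov (2026) shows that, at any fixed confidence level, empirical risk minimization (ERM) over the unit ball of $\mathcal H_K$ has excess risk $\mathcal O(n^{-\frac{2+d_K}{2+2d_K}+\varepsilon})$ from $n$ samples, for every $\varepsilon>0$. The chain rule expresses this rate for $K^\sigma$ in terms of the inner kernel.

**Corollary 3.** *In the setting of Theorem 1, put $s=[\nu]_q$. ERM over the unit ball of $\mathcal H_{K^\sigma}$ has excess risk*
$$\mathcal O\Big(n^{-\frac{2s+d_\varrho}{2s+2d_\varrho}+\varepsilon}\Big).$$
*For the kernels and layers in the second statement of Theorem 4, every estimator has worst-case expected excess risk $\gg n^{-\frac{2s+d_\varrho}{2s+2d_\varrho}}$ over distributions whose regression function lies in that ball.*

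*Proof.* The upper bound follows from (2). For the lower bound, write $D=d_\varrho$, $N=2^j$ and $\eta^2=cN^{-1-2s/D}$, with $c$ small. By (4), every vector in $\{\pm\eta\}^{Y_j}$ is interpolated by a function in the unit ball. Draw inputs uniformly from $Y_j$, and draw labels $\pm1$ with these conditional means.

Changing one sign changes the law of the sample by $\mathcal O(n\eta^2/N)$ in Kullback–Leibler divergence. This is bounded if $N\asymp n^{D/(2s+2D)}$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then shows that any estimator misses a constant fraction of the signs on average. Its worst-case excess risk is therefore $\gg\eta^2$. ∎

## 7 Conclusions and future research

The effective dimension alone does not determine its own behavior under composition. Together with the metric dimension, it obeys the sharp rule (2). Layers of order at most one make the two dimensions equal on every domain. Smoother layers can separate them, and the guaranteed gain is described by $[\nu]_q$ in place of $\nu$.

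For $\nu>2$ we have found the exact range of $d_{K^\sigma}$, but not a formula for each individual $K$. Remark 3 suggests that such a formula must involve local polynomial approximation. It would also be useful to estimate $\Delta$ from samples, and to learn where trained representations fall within (2).

# Supplementary Materials

## A Proofs for Section 3

*Proof of Lemma 1.* Take nearly optimal subspaces of dimensions $2^i$ for $A$ and $\lceil2^l\delta^{-1/b}\rceil$ for $B$, where $i,l\ge0$. Differences of successive approximants give expansions $u=\sum_iu_i$ and $h=\sum_lh_l$. Their terms lie in fixed subspaces $U_i$ and $V_l$, and
$$\dim U_i\le C2^i,\quad\|u_i\|\le C2^{-ai},\qquad\dim V_l\le C2^l\delta^{-1/b},\quad\|h_l\|\le C\delta2^{-bl}.$$
For $i=0$ and $l=0$, the norm bounds use the hypotheses with $m=0$.

Expand $u(h,\dots,h)$ into the absolutely convergent sum of the terms $u_i(h_{l_1},\dots,h_{l_j})$, and put $|l|=l_1+\dots+l_j$. Each term has norm at most $C\delta^j2^{-ai-b|l|}$. It lies in a fixed subspace of dimension at most $C\delta^{-j/b}2^{i+|l|}$.

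Choose $1<\kappa<b/a$, and keep the terms with $2^i\le M2^{-\kappa|l|}$, if there are any. Summing first over $i$, their subspaces have total dimension at most
$$C\delta^{-j/b}M\sum_l2^{(1-\kappa)|l|}.$$
The discarded terms have total norm at most
$$C\delta^jM^{-a}\sum_l2^{(a\kappa-b)|l|}.$$
Both series converge. ∎

*Proof of Lemma 2.* Let $\mathcal G=\bigoplus_{m\ge0}\mathcal H_K^{\otimes m}$. In the radial and dot-product cases respectively, define $\Psi_t:\mathcal H_K\to\mathcal G$ by
$$\Psi_t(u)=e^{-t\|u\|^2}\bigoplus_{m\ge0}\frac{(2t)^{m/2}}{\sqrt{m!}}u^{\otimes m},\qquad\Psi_t(u)=e^{t(1-\|u\|^2)/2}u^{\otimes t}.$$
In both cases $\langle\Psi_t(x),\Psi_t(y)\rangle=E_t(x,y)$ on $X$.

These maps extend holomorphically to the complexification of $\mathcal H_K$. For $z=u+iv$, we replace $\|u\|^2$ by the bilinear square of $z$, whose real part is $\|u\|^2-\|v\|^2$. In the radial case $\|\Psi_t(z)\|=e^{2t\|v\|^2}$. In the dot-product case, the inequality $\|z\|^t\le e^{t(\|z\|^2-1)/2}$ gives $\|\Psi_t(z)\|\le e^{t\|v\|^2}$.

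Let $\Phi(u)=(\Psi_t(u))_t\in L_2(\sigma;\mathcal G)$. This is a feature map of $K^\sigma$. Write $\Phi=\sum_{l\ge0}\Phi_l$, where $\Phi_l$ keeps the values of $t$ with $4^l\le1+t<4^{l+1}$. Then
$$\|\Phi_l(u+iv)\|\le C2^{-lp}\exp(8\cdot4^l\|v\|^2).$$
Thus $\Phi_l$ is locally bounded, and it is holomorphic by the theorems of Fubini and Morera. Cauchy's estimate on polydiscs of radius $2^{-l}/j$ gives $\|\Phi_l^{(j)}(u)\|\le C_j2^{l(j-p)}$ for all real $u$.

Write $p=k+\alpha$ with $0<\alpha<1$. The series of derivatives converge uniformly up to order $k$. The estimates for $j=k$ and $j=k+1$ give
$$\|\Phi^{(k)}(u)-\Phi^{(k)}(u')\|\le C\sum_l2^{-l\alpha}\min\{1,2^l\|u-u'\|\}\le C\|u-u'\|^\alpha .\qquad∎$$

## B Proofs for Section 4

*Proof of Lemma 3.* We first partition an $s$-net of size $N=\mathcal N(s)$. To form a new color, let $W$ be the set of uncolored net points. Pick $z\in W$ and take the least integer $i\ge0$ such that the closed balls around $z$ satisfy
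$$|W\cap B(z,3s(i+1))|\le2\,|W\cap B(z,3si)|.$$
Necessarily $i\le\log_2N$. Declare $W\cap B(z,3si)$ a cluster, remove the larger ball from $W$, and repeat until $W$ is empty.

The resulting clusters are more than $3s$ apart, and they contain at least half of the previously uncolored points. So $1+\log_2N$ colors suffice. Finally, attach each point of $X$ to a nearest net point. The diameters become at most $6s\log_2N+2s$, and the separations remain larger than $s$. ∎

*Proof of the lower bound in Theorem 3.* We use two facts about positive semidefinite $m\times m$ matrices (Horn and Johnson, 2013, Section 7.8). First, $\det^{1/m}$ is monotone, homogeneous and concave. Second, Oppenheim's inequality states that the entrywise product satisfies $\det(A\circ B)\ge\det A$ when $B$ has unit diagonal.

Since $\Delta$ is nondecreasing, it suffices to treat a fixed $\theta\in(0,1]$. The quantity $\mathcal M$ is subadditive under unions. We may therefore pass to a closed subset with the same $\Delta(\theta)$ and assume $\operatorname{diam}X\le1$. In the dot-product case this gives $K=1-\varrho^2/2\ge1/2$. In both cases,
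$$0\le E_t\le e^{-t\varrho^2/2}.\tag{5}$$

*Step 1: choosing points.* For small $\delta$, put $\ell=\log(1/\delta)$, $r=\delta^\theta$ and $s=r/\ell^2$. Apply Lemma 3. Since $d_\varrho<\infty$, we have $\Lambda(s)=\mathcal O(\ell)$, so the clusters have diameter at most $r$.

In each cluster $P$, choose $x_0$ arbitrarily. For as long as possible, add a point $x_a\in P$ at distance more than $\delta$ from the linear span of $x_0,\dots,x_{a-1}$. Call the resulting set $Y_P$. Then $|Y_P|\le\mathcal N(\delta/2)$ and $\mathcal M(r,\delta)\le2\sum_P|Y_P|$. For some color, the union $Y$ of its sets $Y_P$ therefore has size $m$ with
$$\frac{\mathcal M(r,\delta)}{2\Lambda(s)}\le m\le\delta^{-C}.\tag{6}$$

*Step 2: one cluster.* Let $t_0=\lceil r^{-2}\rceil$ and $g=E_{t_0}(\cdot,x_0)$. Then $g\ge e^{-2}$ on $P$. Put $h(x)=x-x_0$ in the radial case and $h(x)=x/\langle x,x_0\rangle-x_0$ in the dot-product case. The quotient $E_{t_0}(x,y)/(g(x)g(y))$ equals, respectively,
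$$e^{2t_0\langle h(x),h(y)\rangle}\qquad\text{or}\qquad(1+\langle h(x),h(y)\rangle)^{t_0}.$$
Expanding in powers shows that both kernels dominate $1+t_0\langle h(x),h(y)\rangle$ in the order $\succeq$.

We have $h(x_0)=0$, and each later $h(x_a)$ is at distance more than $\delta$ from the span of its predecessors. Subtracting the row of $x_0$ from the other rows shows that the last kernel has determinant at least $(t_0\delta^2)^{|Y_P|-1}$ on $Y_P$. As $\delta\le r$, we obtain
$$\det E_t[Y_P]\ge(e^{-4}\delta^2r^{-2})^{|Y_P|}\tag{7}$$
for $t=t_0$. Since $E_t=E_{t_0}E_{t-t_0}$, Oppenheim's inequality extends (7) to all admissible $t\ge t_0$.

*Step 3: all clusters of the chosen color.* Put $T=\ell^2/s^2=\ell^6r^{-2}$ and $\xi=me^{-\ell^2/2}$. For $t\ge T$, inequality (5) bounds the entries of $E_t[Y]$ between different clusters by $e^{-\ell^2/2}$. Hence $E_t[Y]+\xi\,\mathrm{Id}\succeq\bigoplus_PE_t[Y_P]$. Integrating over $t\ge T$, and using (7) and concavity, gives
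$$\det(K^\sigma[Y]+\xi\,\mathrm{Id})^{1/m}\ge e^{-4}\sigma([T,\infty))\,\delta^2r^{-2}=\delta^{2(1+(\nu-1)\theta)+o(1)}.\tag{8}$$

*Step 4: comparison with widths.* Let $\gamma>d_{K^\sigma}$. Inequality (1) with $n=\lfloor i/2\rfloor$ gives $\lambda_i(K^\sigma[Y])\le Cm\,i^{-1-2/\gamma}$. By (6), $\xi\le m^{-2/\gamma}$ for small $\delta$. So $\lambda_i+\xi$ obeys a bound of the same form for all $i\le m$. Since $m!\ge(m/e)^m$,
$$\det(K^\sigma[Y]+\xi\,\mathrm{Id})^{1/m}\le Cm^{-2/\gamma}.$$
Together with (8) and (6), this gives $\Delta(\theta)\le\gamma(1+(\nu-1)\theta)$. Let $\gamma\downarrow d_{K^\sigma}$. ∎

*Proof of the equality in Theorem 3.* For $\nu\le1$, Section 3 gives $d_{K^\sigma}\le d_\varrho/\nu\le\Gamma(\nu)$. Now let $1<p<\nu\le2$ and $\gamma>\Gamma(p)$. We first claim that
$$\mathcal M(r,\delta)\le C(\delta r^{p-1})^{-\gamma}\qquad\text{for all }0<\delta\le r\le1.\tag{9}$$
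Write $r=\delta^\theta$, and round $\theta$ up to a point $\theta'$ of a finite grid of mesh $\eta$ in $[0,1]$. Then
$$\mathcal M(r,\delta)\le\mathcal M(\delta^{\theta'},\delta)\le C_\eta\,\delta^{-\Delta(\theta')-\eta},\qquad\Delta(\theta')\le\Gamma(p)\big(1+(p-1)\theta+\eta\big).$$
Taking $\eta$ small proves (9).

Let $\Phi$ be the $C^p$ map of Lemma 2, and let $Q_z(x)=\Phi(z)+\Phi'(z)(x-z)$. Fix a large integer $L$, and put
$$\varepsilon=2^{-Lp},\qquad r_l=2^{-l},\qquad\delta_l=\varepsilon r_l^{1-p}\le r_l\qquad(0\le l\le L).$$
For each $l$, apply Lemma 3 with $s=r_l$ and choose one point in each cluster. Let $z_l=z_l(x)$ be the chosen point of the cluster containing $x$. With $\Lambda=\Lambda(r_L)=\mathcal O(L)$, we have $\|x-z_l\|\le\Lambda r_l$. Therefore
$$\Phi(x)=\sum_{l=0}^LG_l(x)+\mathcal O(\Lambda^2\varepsilon),\qquad G_0=Q_{z_0},\quad G_l=Q_{z_l}-Q_{z_{l-1}}.$$
For fixed $z_l$ and $z_{l-1}$, the map $G_l$ is affine. Its linear part has norm at most $C\Lambda r_l^{p-1}$.

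Take a cover $\{P_i,L_i\}$ attaining $\mathcal M(r_l,\delta_l)$. Each $P_i$ meets at most one cluster of each color at level $l$, and likewise at level $l-1$. So at most $\Lambda^2$ affine maps $G_l$ occur on $P_i$. For each of them, $G_l(L_i)$ spans a space of dimension at most $1+\dim L_i$. This space approximates $G_l(x)$, for $x\in P_i$, to within $C\Lambda r_l^{p-1}\delta_l=C\Lambda\varepsilon$.

The sum of all these spaces approximates $\Phi(X)$ to within $\mathcal O(L^2\varepsilon)$. By (9), its dimension is at most
$$\Lambda^2\sum_{l=0}^L\mathcal M(r_l,\delta_l)=\mathcal O(L^3\varepsilon^{-\gamma}).$$
Thus $d_{K^\sigma}\le\gamma$. It follows that $d_{K^\sigma}\le\Gamma(p)\le(\nu/p)\Gamma(\nu)$. Let $p\uparrow\nu$. ∎

## C Proof for Section 5

*Proof of Lemma 4.* Let $I=\{m+1,\dots,j\}$. On the Cantor set, choose one point for each pattern of digits in $I$. The Gram matrix of $\prod_{i\in I}\beta_i$ on these points is the identity, and this kernel has rank $2^{|I|}$.

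On the circle, choose the points $l2^{-j}$ with $0\le l<2^{|I|}$. A nonzero difference of two of them is an odd multiple of $2^{-i}$ for some $i\in I$, and then $\beta_i$ vanishes. The frequencies of the product are multiples of $2^m$ with absolute value below $2^j$. So its rank is less than $2^{|I|+1}$.

Next, $\varrho^2=2\sum_jc_j(1-W_j)$. If two Cantor points first differ in digit $i$, then $W_j=1$ for $j<i$ and $W_i=0$. Hence $\varrho\asymp2^{-i/D}$. For two points at distance $u\in(0,1/2]$ on the circle,
$$\sin^2(2^{j-1}\pi u)\le1-W_j\le C\min\{1,4^ju^2\}.$$
Summing the upper bound, with $D>1$, gives $\varrho\ll u^{1/D}$. The lower bound at the index $j$ with $2^ju\in(1/2,1]$ gives the converse. On both domains, $\mathcal N(\delta)\asymp\delta^{-D}$.

Finally, $|I_j|=(1-q)j+\mathcal O(1)$. The features of $W_1,\dots,W_j$ span a space of dimension $\mathcal O(2^{(1-q)j})$ if $q<1$, and $\mathcal O(j)$ if $q=1$. The remaining features have squared norm $\sum_{i>j}c_i=4^{-j/D}$. This gives the upper bound on the widths, and $d_K=0$ for $q=1$. Conversely, $K\succeq c_jW_j$, so (1) gives $w_K(2^{|I_j|-1})^2\ge c_j/2$. For $q<1$, this is the matching lower bound. ∎

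## D Proofs for Section 2

*The metric dimension in Theorem 1.* Split $X$ into finitely many pieces of diameter at most one. On each piece, $1-E_t\asymp\min\{1,t\varrho^2\}$ with absolute constants, for both types of layer. Therefore
$$(\varrho^\sigma)^2\asymp\int\min\{1,t\varrho^2\}\,d\sigma(t)=\varrho^2\int_0^{\varrho^{-2}}\sigma((t,\infty))\,dt .$$
The right-hand side is positive and nondecreasing in $\varrho>0$. It equals $\varrho^{2\min(\nu,1)+o(1)}$ as $\varrho\to0$. So the Minkowski dimension of each piece is divided by $\min(\nu,1)$, and the same holds for their union. ∎

**Remarks on Table 1.** The Matérn function with length scale $l$ has mixing measure $d\sigma\propto t^{-\nu-1}e^{-\nu/(2l^2t)}dt$, which has order $\nu$.

For the other rows we use a Tauberian theorem (Bingham et al., 1987, Theorem 8.1.6). Suppose that
$$\int e^{-st}d\sigma(t)=P(s)+cs^\nu+o(s^\nu)\qquad(s\downarrow0),$$
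where $\nu$ is not an integer, $P$ is a polynomial of degree less than $\nu$, and $c\ne0$. Then $\sigma([t,\infty))\sim c't^{-\nu}$ for some $c'>0$.

For $e^{-\gamma\varrho^a}$, the transform is $e^{-\gamma s^{a/2}}$, so the order is $a/2$. For a dot-product layer $\phi(K)$, the transform is $\phi(e^{-s})$. At every depth, the normalized ReLU kernels have nonnegative Taylor coefficients and the following expansions with $c>0$ (Bietti and Bach, 2021, Section 3.2 and the proofs of its corollaries):
$$\phi_{\rm NTK}(1-s)=1-cs^{1/2}+o(s^{1/2}),\qquad\phi_{\rm NNGP}(1-s)=1-s+cs^{3/2}+o(s^{3/2}).$$
Their orders are therefore $1/2$ and $3/2$. In every row of the table, $\sigma([t,\infty))\asymp t^{-\nu}$, where $\nu$ is the listed order.
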